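# A Short Proof and a Correction of the Domination Order of Event-Based Models for the Resource-Constrained Project Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tesch (2017) compares three event-based models for the Resource-Constrained Project Scheduling Problem and states the strict domination order $IEE \succ SEE \succ OOE$ for their linear programming (LP) relaxations. We derive all inclusions in this order from one rounding lemma. The lemma also shows that one strictness claim is false: once SEE contains the strengthened time inequalities, as it does in Tesch's statement, it is exactly the image of IEE. The strengthened SEE does dominate the strengthened OOE, strictly on every feasible instance with at least two jobs. For the unstrengthened SEE and OOE we prove the complete strict order, with strictness attained on a two-job instance.

## 1 Introduction

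An instance of the Resource-Constrained Project Scheduling Problem (RCPSP) consists of jobs $\mathcal J=\{1,\dots,n\}$, resources $\mathcal R$ and precedence pairs $\mathcal P\subseteq\mathcal J\times\mathcal J$. Job $j$ runs for $p_j\in\mathbb Z_{>0}$ consecutive time units and meanwhile uses $r_{jk}\ge 0$ units of each resource $k$, whose capacity is $R_k$. If $(i,j)\in\mathcal P$, then $j$ may start only when $i$ is complete. The task is to find a schedule of minimum makespan. In a feasible instance, $r_{jk}\le R_k$ for all $j,k$ and the digraph $(\mathcal J,\mathcal P)$ is acyclic.

**Event-Based Models.** The time-indexed model DDT (Pritsker et al. 1969; Christofides et al. 1987) grows with the time horizon. Koné et al. (2011) avoid this by attaching the jobs to a short sequence of variable time points, called events. We denote their on-off and start-end models by $OOE_0$ and $SEE_0$, the latter as amended by Artigues et al. (2013). Tesch (2017) strengthens both, using among others the inequalities of Nattaf et al. (2017). We call the results OOE and SEE. He also introduces the interval model IEE and linear maps $\Phi,\Psi$ between the models. His main result on the LP-relaxations $P(\cdot)$ is
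$$\Phi(P(IEE))\subsetneq P(SEE)\qquad\text{and}\qquad\Psi(P(SEE))\subsetneq P(OOE),$$
see Corollary 5 and Theorem 1 of that report. The inclusions are argued by ten separate manipulations of sums, and their strictness by two computations of LP values and an example. We know of no other proof and of no earlier correction. The abstract of the journal version (Tesch 2020) announces the same order. Our definitions and numbered references follow the report, and we have not compared them with the text of the journal version.

**Threshold Rounding.** Our tool is classical: all variables are rounded with one common random threshold. Bertsimas et al. (1999) use such roundings to prove integrality of polyhedra, and in scheduling they appear as $\alpha$-points (Skutella 2006). The integrality of the time-indexed precedence polytope is surveyed by Möhring et al. (2001). Tesch (2017, Section 3.4) introduces the cumulative variables that we round and obtains the analogous integrality from total unimodularity. We also use the extremal property of the monotone coupling of two distributions, which goes back to Hoeffding (1940) and Fréchet (1951). The few facts we need are proved in Lemma 1.

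**Contribution.** We read a fractional solution as a random choice of one interval of events per job. In this reading the resource constraints of the three models are identical, as are the precedence constraints of SEE and IEE. The remaining constraints are elementary statements about intervals. We obtain the following.

- $\Phi(P(IEE))=P(SEE)$ for every instance (Theorem 1). Hence the first strict inclusion above is false and cannot be proved as printed. We prove the inclusion together with its converse.
- $\Psi(P(SEE))\subseteq P(OOE)$ for every instance, and strictly for every feasible instance with $n\ge2$ (Theorem 2). Here we use a slightly tighter version of OOE than Tesch does.
- $IEE\succ SEE_0\succ OOE_0$ (Theorem 3), where $\succ$ means inclusion for every instance and strict inclusion for at least one. Thus the announced order is correct for the unstrengthened models.

No proof below relies on an outside result.

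**Outline.** Section 2 recalls the models and Section 3 proves the rounding lemma. Section 4 derives the three theorems and, for completeness, the connection to DDT. Section 5 concludes.

## 2 Event-Based Models

Let $\mathcal E=\{1,\dots,n\}$, $\mathcal E^+=\{2,\dots,n+1\}$ and $\mathcal A=\{(e,f):1\le e<f\le n+1\}$. Each model minimizes $t_{n+1}$ over event times
$$0\le t_1\le\dots\le t_{n+1}.\tag{1}$$
For a model $M$, the polyhedron $P(M)$ consists of all points that satisfy (1) and the constraints of $M$, with the variables other than $t$ in $[0,1]$. Constraints range over all $j\in\mathcal J$ and $k\in\mathcal R$ where these indices are free.

### 2.1 On-Off Event-Based Model

The variable $u_{je}$, $e\in\mathcal E$, indicates that job $j$ is active at event $e$. We put $u_{j0}=u_{j,n+1}=0$. The constraints of OOE are
$$\sum_{e\in\mathcal E}u_{je}\ge1\tag{2}$$
$$\sum_{j\in\mathcal J}r_{jk}u_{je}\le R_k\qquad\forall e\in\mathcal E\tag{3}$$
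$$\sum_{q=0}^{2l}(-1)^qu_{je_q}\le1\qquad\forall\, e_0<\dots<e_{2l}\text{ in }\mathcal E\tag{4}$$
$$\sum_{q=1}^{m}u_{j_qe_q}\le1\qquad\forall\text{ paths }(j_1,\dots,j_m)\text{ in }(\mathcal J,\mathcal P),\ e_1\ge\dots\ge e_m\text{ in }\mathcal E\tag{5}$$
$$p_j\,(u_{jg}-u_{j,e-1}-u_{jf})\le t_f-t_e\qquad\forall(e,f)\in\mathcal A,\ e\le g<f.\tag{6}$$

In (6), Tesch has $t_{e-1}$ in place of $t_e$ and leaves $t_0$ undefined. Whether one takes $t_0=0$, takes $t_0=t_1$ or omits these rows, his polyhedron contains ours by (1). So Theorem 2 implies the same statement for his version.

The unstrengthened model $OOE_0$ has the following constraints instead of (4)–(6):
$$\sum_{e'<e}u_{je'}\le(e-1)(1-u_{je}+u_{j,e-1})\qquad\forall e\in\mathcal E\tag{7}$$
$$\sum_{e'\ge e}u_{je'}\le(n-e+1)(1+u_{je}-u_{j,e-1})\qquad\forall e\in\mathcal E\tag{8}$$
$$\sum_{e'\le e}u_{je'}\le e\,(1-u_{ie})\qquad\forall(i,j)\in\mathcal P,\ e\in\mathcal E\tag{9}$$
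$$p_j\,(u_{je}-u_{j,e-1}+u_{j,f-1}-u_{jf}-1)\le t_f-t_e\qquad\forall(e,f)\in\mathcal A.\tag{10}$$

### 2.2 Start-End Event-Based Model

The variables $x_{je}$, $e\in\mathcal E$, and $y_{jf}$, $f\in\mathcal E^+$, select the start event and the end event of job $j$. The constraints of SEE are
$$\sum_{e\in\mathcal E}x_{je}=\sum_{f\in\mathcal E^+}y_{jf}=1\tag{11}$$
$$\sum_{e'\ge e}x_{je'}+\sum_{f'\le e}y_{jf'}\le1\qquad\forall e\in\mathcal E\tag{12}$$
$$\sum_{j\in\mathcal J}r_{jk}\Big(\sum_{e'\le e}x_{je'}-\sum_{f'\le e}y_{jf'}\Big)\le R_k\qquad\forall e\in\mathcal E\tag{13}$$
$$\sum_{f'>e}y_{if'}+\sum_{e'\le e}x_{je'}\le1\qquad\forall(i,j)\in\mathcal P,\ e\in\mathcal E\tag{14}$$
$$p_j\Big(\sum_{e'\ge e}x_{je'}+\sum_{f'\le f}y_{jf'}-1\Big)\le t_f-t_e\qquad\forall(e,f)\in\mathcal A.\tag{15}$$
The unstrengthened model $SEE_0$ replaces (15) by the weaker inequalities
$$p_j\,(x_{je}+y_{jf}-1)\le t_f-t_e\qquad\forall(e,f)\in\mathcal A.\tag{16}$$

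### 2.3 Interval Event-Based Model

The variable $z_{jef}$, $(e,f)\in\mathcal A$, selects both events of job $j$ at once. With all sums over pairs $(e',f')\in\mathcal A$, the constraints of IEE are
$$\sum_{(e',f')}z_{je'f'}=1\tag{17}$$
$$\sum_{j\in\mathcal J}r_{jk}\sum_{e'\le e<f'}z_{je'f'}\le R_k\qquad\forall e\in\mathcal E\tag{18}$$
$$\sum_{f'>e}z_{ie'f'}+\sum_{e'\le e}z_{je'f'}\le1\qquad\forall(i,j)\in\mathcal P,\ e\in\mathcal E\tag{19}$$
$$p_j\sum_{e\le e'<f'\le f}z_{je'f'}\le t_f-t_e\qquad\forall(e,f)\in\mathcal A.\tag{20}$$
Tesch does not list the ordering of the event times for IEE, since (20) implies it.

The maps $\Phi(t,z)=(t,x,y)$ and $\Psi(t,x,y)=(t,u)$ are defined by
$$x_{je}=\sum_{f>e}z_{jef},\qquad y_{jf}=\sum_{e<f}z_{jef},\qquad u_{je}=\sum_{e'\le e}x_{je'}-\sum_{f'\le e}y_{jf'}.\tag{21}$$

## 3 Random Assignments

A *random assignment* is a family of random pairs $(a_j,b_j)\in\mathcal A$, $j\in\mathcal J$, on a common probability space. Job $j$ is *active* at $e$ if $a_j\le e<b_j$. The assignment *induces* the values
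$$z_{jef}=\Pr[a_j=e,\,b_j=f],\quad x_{je}=\Pr[a_j=e],\quad y_{jf}=\Pr[b_j=f],\quad u_{je}=\Pr[a_j\le e<b_j].$$
Since $a_j<b_j$, these values satisfy (11), (12), (17) and (21). Moreover, for induced values,

- the resource constraints (3), (13) and (18) all read $\sum_jr_{jk}\Pr[a_j\le e<b_j]\le R_k$;
- the precedence constraints (14) and (19) both read $\Pr[b_i>e]+\Pr[a_j\le e]\le1$.

Thus SEE and IEE differ only in their time constraints (15) and (20), which read, respectively,
$$p_j\big(\Pr[a_j\ge e]+\Pr[b_j\le f]-1\big)\le t_f-t_e\qquad\text{and}\qquad p_j\Pr[a_j\ge e,\,b_j\le f]\le t_f-t_e.$$

Every $z\ge0$ that satisfies (17) is induced by a random assignment: draw the pair of each job independently from its distribution $(z_{jef})_{(e,f)\in\mathcal A}$. The next lemma provides an assignment when only $x$ and $y$ are given.

**Lemma 1.** *Let $x,y\ge0$ satisfy (11), (12) and (14). Then $x$ and $y$ are induced by a random assignment such that*

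*(i) $b_i\le a_j$ in every outcome, for all $(i,j)\in\mathcal P$;*

*(ii) $\Pr[a_j\ge e,\,b_j\le f]=\max\{0,\ \Pr[a_j\ge e]+\Pr[b_j\le f]-1\}$ for all $j\in\mathcal J$ and $(e,f)\in\mathcal A$.*

*Proof.* Put $X_{je}=\sum_{e'\le e}x_{je'}$ and $Y_{jf}=\sum_{f'\le f}y_{jf'}$. Both sequences are nondecreasing, from $X_{j0}=Y_{j1}=0$ to $X_{jn}=Y_{j,n+1}=1$. By (11), inequalities (12) and (14) give
$$Y_{jf}\le X_{j,f-1}\quad(f\in\mathcal E^+),\qquad X_{je}\le Y_{ie}\quad((i,j)\in\mathcal P,\ e\in\mathcal E),$$
where the case $f=n+1$ is just $1\le1$. Draw a single number $\theta$ uniformly from $(0,1]$ and define $a_j\in\mathcal E$ and $b_j\in\mathcal E^+$ by
$$a_j\le e\iff\theta\le X_{je},\qquad b_j\le f\iff\theta\le Y_{jf}.$$
Then $a_j$ and $b_j$ have the distributions prescribed by $x$ and $y$. From $\theta\le Y_{j,b_j}\le X_{j,b_j-1}$ we get $a_j<b_j$, so this is a random assignment. From $\theta\le X_{j,a_j}\le Y_{i,a_j}$ we get (i). Finally, $a_j\ge e$ and $b_j\le f$ hold together exactly if $X_{j,e-1}<\theta\le Y_{jf}$. This has probability $\max\{0,\,Y_{jf}-X_{j,e-1}\}$, which is (ii). $\square$

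## 4 Polyhedral Relationships

### 4.1 Relationship of IEE to SEE

**Theorem 1.** *For every instance, $\Phi(P(IEE))=P(SEE)$.*

*Proof.* In each direction we choose a random assignment that induces the given point. By Section 3, only the time constraints remain to be checked.

If $(t,z)\in P(IEE)$, take any such assignment. Then (20) implies (15), because $\Pr[A\cap B]\ge\Pr[A]+\Pr[B]-1$ always holds.

If $(t,x,y)\in P(SEE)$, take the assignment of Lemma 1. By (ii), the left side of (20) is either zero or the left side of (15). So (20) follows from (1) and (15). $\square$

Since $\Phi$ preserves $t$, the two models have the same LP value on every instance.

Theorem 1 contradicts Proposition 4 and Corollary 5 of Tesch (2017). The example given there has $n=2$, $p_2=1$, $t=(0,1,1)$ and $x_{21}=x_{22}=y_{22}=y_{23}=\frac12$. For $j=2$ and $(e,f)=(2,3)$, inequality (15) becomes $\frac12\le0$. Hence the example does not belong to $P(SEE)$. It does belong to $P(SEE_0)$.

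### 4.2 Relationship of SEE to OOE

**Theorem 2.** *For every instance, $\Psi(P(SEE))\subseteq P(OOE)$. If the instance is feasible and $n\ge2$, the inclusion is strict.*

*Proof.* Let $(t,x,y)\in P(SEE)$ and take the assignment of Lemma 1. The induced $u$ satisfies (3) by Section 3. It is the expectation of the 0/1 vector $U$ with $U_{je}=1$ exactly if $a_j\le e<b_j$. In every outcome, $U$ satisfies

- (2), because the interval $[a_j,b_j)$ is nonempty;
- (4), because the nonzero terms are consecutive and alternate in sign;
- (5), because by (i) a job on a path is active only after all earlier jobs on it have ended, so at most one term is nonzero.

Hence $u$ satisfies these inequalities as well. Next, for $e\le g<f$, the number $U_{jg}-U_{j,e-1}-U_{jf}$ is at most $1$. It is positive only if $j$ is active at $g$ but at neither $e-1$ nor $f$, which forces $a_j\ge e$ and $b_j\le f$. So the left side of (6) is at most $p_j\Pr[a_j\ge e,\,b_j\le f]$. By (ii), (1) and (15), this is at most $t_f-t_e$, and the inclusion follows.

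For strictness let $p_{\max}=\max_jp_j$ and take, as Tesch does, $u_{je}=1/n$ for all $j\in\mathcal J$ and $e\in\mathcal E$. Put $t_1=\dots=t_n=0$ and $t_{n+1}=p_{\max}/n$. The left sides of (2)–(5) are $1$, an average of demands $r_{jk}\le R_k$, $1/n$, and $m/n\le1$, respectively. The bracket in (6) equals $1/n$ for $(e,f)=(1,n+1)$ and is nonpositive otherwise. Thus $(t,u)\in P(OOE)$. However, (15) for $(e,f)=(1,n+1)$ gives $t_{n+1}\ge p_{\max}>p_{\max}/n$ on all of $P(SEE)$, and $\Psi$ preserves $t$. $\square$

The assumption $n\ge2$ is necessary, since the two models coincide for a single job.

### 4.3 Relationship of the Unstrengthened Models

The same lemma gives the strict order for the models of Koné et al.

**Theorem 3.** *For every instance, $\Phi(P(IEE))\subseteq P(SEE_0)$ and $\Psi(P(SEE_0))\subseteq P(OOE_0)$. Both inclusions are strict for two unit-time jobs without resource demands and precedences.*

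*Proof.* The first inclusion follows from Theorem 1, as (15) implies (16).

Lemma 1 uses no time constraint, so it applies to every point of $P(SEE_0)$, and (2) and (3) follow as before. Evaluate (7), (8) and (9) at $U$. The right side is at least the number of terms on the left, unless $a_j=e$, $b_j=e$, or $i$ is active at $e$, respectively. In these three cases both sides vanish, in the last one by (i). Hence $u$ satisfies (7)–(9). Finally, $U_{je}-U_{j,e-1}$ is positive only if $a_j=e$, and $U_{j,f-1}-U_{jf}$ is positive only if $b_j=f$. Therefore $u_{je}-u_{j,e-1}\le x_{je}$ and $u_{j,f-1}-u_{jf}\le y_{jf}$, so (16) implies (10).

On the two-job instance let $t=0$. The point with all $x_{je}=y_{jf}=\frac12$, a variant of Tesch's example, lies in $P(SEE_0)$. It violates (15) for $(e,f)=(1,3)$, so by Theorem 1 it is not in $\Phi(P(IEE))$.

The point with $(u_{j1},u_{j2})=(\frac23,\frac13)$ for both jobs satisfies (2), (7) and (8), and the three brackets in (10) are $0$, $0$ and $-1$. So it lies in $P(OOE_0)$. By (11) and (21), any preimage in $P(SEE_0)$ would have $x_{j1}=u_{j1}=\frac23$ and $y_{j2}=1-u_{j2}=\frac23$. This violates (16) for $(e,f)=(1,2)$. $\square$

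### 4.4 Relationship to DDT

For completeness we include Theorem 3 of Tesch (2017), which is proved by the same substitution as there. Given a horizon $T$, the polytope $P(DDT)$ has variables $w_{js}\ge0$ for the start times $s\in\{0,\dots,T-p_j\}$. For all $s\in\{0,\dots,T\}$ and $(i,j)\in\mathcal P$, and all $j$ and $k$ where they are free, it requires
$$\sum_{s'}w_{js'}=1,\qquad\sum_{j\in\mathcal J}r_{jk}\sum_{s-p_j<s'\le s}w_{js'}\le R_k,\qquad\sum_{s'>s-p_i}w_{is'}+\sum_{s'\le s}w_{js'}\le1.$$

**Proposition 1.** *Consider IEE on the events $0,\dots,T$ and fix $z_{jef}=0$ unless $f=e+p_j\le T$. Under $w_{js}=z_{j,s,s+p_j}$, the projection of its LP-relaxation onto the remaining $z$-variables is $P(DDT)$.*

*Proof.* Constraints (17)–(19) become the three constraints of DDT. The times $t_e=e$ always satisfy (1) and (20), because the sum in (20) is at most $1$ and vanishes unless $f-e\ge p_j$. $\square$

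We make no claim about the further comparison of DDT with IEE on $n$ events in Proposition 5 and Corollary 8 of the report.

## 5 Conclusion

One rounding with a common threshold settles the comparison of the three event-based models. The strengthened SEE is the exact image of IEE, and both strictly dominate OOE. The order $IEE\succ SEE_0\succ OOE_0$ holds for the unstrengthened models. In particular, the $2n^2$ assignment variables of SEE already give the LP bound for which IEE uses $n\binom{n+1}{2}$. These statements concern the formulations of Section 2. Additional cuts or variable fixings that involve the start and end event of a job jointly may still separate IEE from SEE.
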